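# Scaffold with Stochastic Gradients: A Short Proof of Linear Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangold, Durmus, Dieuleveut and Moulines (2025) bounded the mean squared error of Scaffold by a geometric transient, a variance term inversely proportional to the number of clients, and higher-order terms that vanish for quadratic objectives. Their proof constructs the algorithm's stationary distribution and solves coupled inequalities between its covariances. We derive their theorem, constants included, from two elementary lemmas. The first is a Lyapunov inequality. The second is a short induction showing that each of the $N$ clients has influence $O(1/N)$ on the server in the linearized algorithm. The resulting bound is also stronger: it is dimension-free, needs no condition on Hessian heterogeneity, and has a remainder of second order in the step size.

## 1 Introduction

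We consider $N$ clients that jointly seek the minimizer $\theta^\star\in\mathbb R^d$ of

$$
f(\theta)=\frac1N\sum_{c=1}^N f_c(\theta),\qquad f_c(\theta)=\mathbb E\big[F_c^{Z_c}(\theta)\big],
$$

where only client $c$ can sample $Z_c$. To save communication, each client takes $H$ stochastic gradient steps of size $\gamma$ between two averaging rounds. When the $f_c$ differ, these steps pull the clients apart. Scaffold (Karimireddy et al., 2020) compensates by adding a control variate to each local gradient.

The main result of Mangold et al. (2025, Theorem 4.9) is that Scaffold has *linear speed-up* without any server step size: its leading noise term is proportional to $\gamma/N$. Moreover, every other persistent term in their bound carries a factor $Q$, the bound on the third derivatives of the $f_c$. The speed-up is therefore unlimited on quadratics, a feature that the usual estimates of client drift miss.

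Their proof establishes ergodicity in Wasserstein distance and bounds stationary moments up to order six. It then expands three families of covariance matrices, estimates the remainders, solves the resulting system of inequalities, and couples the algorithm with a stationary copy. Our proof works directly with the iterates, and needs neither a stationary distribution nor covariance matrices. Our contributions are the following.

- **A short, self-contained proof.** One Lyapunov inequality gives both a moment bound and the contraction of the linearized algorithm. An induction turns this contraction into a bound in an $\ell_1$ norm over clients, which controls both the noise and the Taylor remainder.
- **A stronger rate.** The same proof weakens the hypotheses and improves the conclusion; see Table 1.

*Table 1. Comparison of the two results, up to numerical constants and with logarithms omitted. The symbols are defined in Section 2. The last two rows concern a mean squared error of $\epsilon^2$ and ignore factors of $d$.*

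| | Mangold et al. (2025) | This paper |
|---|---|---|
| Noise moments assumed | 6 | 4 |
| Condition $\gamma HL\zeta_2\lesssim\mu$ | required | not required |
| Variance term | $d\gamma\sigma_\star^2/(N\mu)$ | $\gamma\sigma_\star^2/(N\mu)$ |
| Order of the remainder | $\gamma^{3/2}$ | $\gamma^2$ |
| Communication rounds | $(L/\mu)\max(1,\zeta_2/\mu)$ | $L/\mu$ |
| Limit on $N$ due to $Q$ | $(\mu/(Q\epsilon))^{2/3}$ | $\mu/(Q\epsilon)$ |

**Notations.** We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, and $\mathbb E^{1/2}[X]=(\mathbb E[X])^{1/2}$. For $w=(w_1,\dots,w_N)\in(\mathbb R^d)^N$, we set

$$
\|w\|^2=\frac1N\sum_{c=1}^N|w_c|^2,\qquad \|w\|_1=\frac1N\sum_{c=1}^N|w_c| .
$$

The inner product $\langle\cdot,\cdot\rangle$ and operator norms on $(\mathbb R^d)^N$ are those of $\|\cdot\|$. The orthogonal projection $P$ replaces every block of $w$ by the average of the blocks, so that $\|Pw\|\le\|w\|_1$. A block-diagonal operator whose blocks have norm at most $a$ multiplies each of the two norms by at most $a$.

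## 2 Federated Learning and Scaffold

**Assumptions.** The following hold for every client $c$ and every $\theta\in\mathbb R^d$.

**A1** (Curvature). The function $f_c$ is $C^2$, and $\mu\,\mathrm{Id}\preceq\nabla^2f_c(\theta)\preceq L\,\mathrm{Id}$ with $\mu>0$.

**A2** (Third derivative). The third derivative of $f_c$ exists, and $|\nabla^3f_c(\theta)a^{\otimes2}|\le Q|a|^2$ for all $a\in\mathbb R^d$.

**A3** (Noise). The error $\nabla F_c^{Z_c}(\theta)-\nabla f_c(\theta)$ is centered, and

$$
\mathbb E^{1/2}\big[|\nabla F_c^{Z_c}(\theta)-\nabla f_c(\theta)|^4\big]\le\sigma_\star^2+\beta|\theta-\theta^\star|^2 .
$$

We let $\zeta_1^2$ be any upper bound on $N^{-1}\sum_c|\nabla f_c(\theta^\star)|^2$. For comparison only, we let $\zeta_2^2$ be any upper bound on $N^{-1}\sum_c\|\nabla^2f_c(\theta^\star)-\nabla^2f(\theta^\star)\|_{\rm op}^2$.

**Remark 2.1.** The assumptions of Mangold et al. (2025) imply A1–A3. They contain the lower bound in A1, all of A2, and the moment bound in A3. They also require each $F_c^z$ to be $L$-smooth, which gives

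$$
|F_c^z(\theta+a)-F_c^z(\theta)-a^\top\nabla F_c^z(\theta)|\le L|a|^2/2 .
$$

Taking expectations shows that the noise is centered and that $\nabla^2f_c\preceq L\,\mathrm{Id}$.

**Scaffold.** The algorithm starts from a deterministic $\theta^0$ and deterministic control variates with $\sum_c\xi_c^0=0$. In round $t$, client $c$ sets $\theta_c^{t,0}=\theta^t$ and computes

$$
\theta_c^{t,h+1}=\theta_c^{t,h}-\gamma\Big(\nabla F_c^{Z_c^{t,h+1}}(\theta_c^{t,h})+\xi_c^t\Big),\qquad 0\le h<H .
$$

Here $Z_c^{t,h}$ has the law of $Z_c$, and all samples are independent. The round ends with

$$
\theta^{t+1}=\frac1N\sum_{c=1}^N\theta_c^{t,H},\qquad 
\xi_c^{t+1}=\xi_c^t+\frac{\theta_c^{t,H}-\theta^{t+1}}{\gamma H}.
$$

In particular, $\sum_c\xi_c^t=0$ for all $t$.

## 3 Related Work

**Lyapunov analyses.** Karimireddy et al. (2020) obtain linear speed-up with a server step size. Alghunaim (2023) and Guo et al. (2023) obtain it for decentralized relatives of Scaffold, with an additional term of order $\gamma^2$ that neither decreases with $N$ nor vanishes on quadratics. Dai and Yan (2026) weaken the strong convexity assumption, but at a fixed step size their noise term does not decrease with $N$. These bounds therefore do not imply the theorem considered here.

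Our Lemma 4.1 builds on the norm and the shifted local iterates of Mangold et al. (2025). That norm is itself close to the Lyapunov function of ProxSkip (Mishchenko et al., 2022). We let the weight of the control variates decrease during a round, so that every local step contracts.

**Covariance and sensitivity analyses.** The covariance method was developed for linear problems by Mangold et al. (2024) and extended by Mangold et al. (2025). The latter is the only earlier proof of the full theorem that we know of.

The mechanism behind our Lemma 4.2 appears in Tang and Peng (2026): one sample moves the server by $O(\gamma/N)$, while its larger effect on its own client fades geometrically. They use it to expand long-run covariances for identical objectives with bounded additive noise. Tovmasyan et al. (2026) also bound the effect of a single client, for a variant of Scaffold with minibatch control variates. We obtain such a bound for heterogeneous Hessians, directly from the contraction in $\|\cdot\|$.

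**Linearization of SGD.** Splitting the error into an initial term, a martingale and a Taylor remainder is classical (Polyak and Juditsky, 1992). So is controlling that remainder by a fourth moment (Bach and Moulines, 2011). We follow this scheme, but our proofs invoke no result from the works above.

## 4 Convergence Rate for Scaffold

Section 4.1 gives a bound without speed-up. Section 4.2 studies the linearized algorithm, and Section 4.3 combines the two. Throughout, we assume

$$
\gamma HL\le\frac1{20},\qquad\gamma\beta\le\frac\mu{16},\tag{1}
$$

and we set

$$
q=(1-\gamma\mu)^{H/2},\qquad v=\frac{4\gamma\sigma_\star^2}{\mu}.
$$

Note that $q\ge q^2\ge1-\gamma\mu H\ge19/20$.

### 4.1 Convergence to a Neighborhood of the Solution

**Centered iterates.** Define the following elements of $(\mathbb R^d)^N$ by their blocks:

$$
\begin{aligned}
x_c^{t,h}&=\theta_c^{t,h}-\theta^\star, &
g_c^{t,h}&=\nabla f_c(\theta_c^{t,h})-\nabla f_c(\theta^\star),\\
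u_c^t&=\gamma H\big(\xi_c^t+\nabla f_c(\theta^\star)\big),\qquad &
\varepsilon_c^{t,h}&=\nabla F_c^{Z_c^{t,h+1}}(\theta_c^{t,h})-\nabla f_c(\theta_c^{t,h}).
\end{aligned}
$$

Let $\mathcal F^{t,h}$ be the $\sigma$-field generated by the samples of the earlier rounds and of the first $h$ steps of round $t$. Given $\mathcal F^{t,h}$, the blocks of $\varepsilon^{t,h}$ are independent and centered.

The blocks of $x^{t,0}$ are equal, and those of $u^t$ sum to zero. The single vector $y^t=x^{t,0}+u^t$ therefore encodes the state of the algorithm:

$$
x^{t,0}=Py^t,\qquad u^t=(\mathrm{Id}-P)y^t,\qquad|\theta^t-\theta^\star|=\|Py^t\| .
$$

Since $u^{t+1}=u^t+x^{t,H}-x^{t+1,0}$, Scaffold becomes

$$
x^{t,h+1}=x^{t,h}-\frac{u^t}H-\gamma\big(g^{t,h}+\varepsilon^{t,h}\big),\qquad y^{t+1}=x^{t,H}+u^t.\tag{2}
$$

**Lemma 4.1.** *Assume A1, A3 and (1). For every $y^0\in(\mathbb R^d)^N$, $t\ge0$ and $0\le h\le H$,*

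$$
\mathbb E^{1/2}\big[\|y^t\|^4\big]\le q^{2t}\|y^0\|^2+v,\qquad
\mathbb E^{1/2}\big[\|x^{t,h}\|^4\big]\le3\big(q^{2t}\|y^0\|^2+v\big).
$$

The proof is in Appendix A. It does not use independence between clients, and accordingly $v$ has no factor $1/N$.

### 4.2 Bounding the Influence of One Client

Let $A$ be block-diagonal with blocks $A_c=\nabla^2f_c(\theta^\star)$, and let $\Gamma=\mathrm{Id}-\gamma A$. Write $g^{t,h}=Ax^{t,h}+r^{t,h}$. Taylor's formula and A2, applied to each block, give

$$
\|r^{t,h}\|_1\le\frac Q2\|x^{t,h}\|^2.\tag{3}
$$

A local step now reads $x^{t,h+1}=\Gamma x^{t,h}-u^t/H-\gamma(\varepsilon^{t,h}+r^{t,h})$. Unrolling $H$ steps and adding $u^t$ yields the exact identity

$$
y^{t+1}=My^t-\gamma\sum_{h=0}^{H-1}\Gamma^{H-1-h}\big(\varepsilon^{t,h}+r^{t,h}\big),\tag{4}
$$

where

$$
M=\Gamma^HP+C(\mathrm{Id}-P),\qquad C=\mathrm{Id}-\frac1H\sum_{h=0}^{H-1}\Gamma^h .
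$$

**Lemma 4.2.** *Assume A1 and (1). Then $\|M\|\le q$, and for all $n\ge0$ and $w\in(\mathbb R^d)^N$,*

$$
\|PM^nw\|\le2q^n\|w\|_1 .
$$

The proof, in Appendix B, writes $M=C+(\Gamma^H-C)P$. The first term is small and does not mix clients, and the second sees only their average.

This lemma is the source of the speed-up. If $w$ is supported on client $c$, then $\|w\|^2=|w_c|^2/N$, whereas $\|w\|_1^2=|w_c|^2/N^2$. With the second norm, a factor $1/N$ survives the summation over $N$ uncorrelated noises.

### 4.3 The Non-Asymptotic Rate

**Theorem 4.3.** *Assume A1–A3 and (1), and start Scaffold from $\xi_1^0=\dots=\xi_N^0=0$. For all $T\ge0$,*

$$
\begin{aligned}
\mathbb E\big[|\theta^T-\theta^\star|^2\big]\le{}&2(1-\gamma\mu)^{HT}\big(|\theta^0-\theta^\star|^2+\gamma^2H^2\zeta_1^2\big)\\
&+\frac{20\gamma\sigma_\star^2}{N\mu}
+\min\bigg\{\Big(\frac{176\,Q\gamma\sigma_\star^2}{\mu^2}\Big)^2,\ \frac{4\gamma\sigma_\star^2}\mu\bigg\}.
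\end{aligned}
$$

The proof is in Appendix C. It unrolls (4) from the round at which the transient in Lemma 4.1 reaches the noise level, and applies Lemma 4.2 to each term. The theorem of Mangold et al. follows, with the explicit constants of their Appendix D.

**Corollary 4.4** (Mangold et al., 2025, Theorem 4.9). *Assume A1–A3, $\gamma HL\zeta_2\le\mu/10$, $\gamma H(L+\mu)\le1/48$ and $\gamma\beta\le\mu/19$. With zero initial control variates,*

$$
\begin{aligned}
\mathbb E\big[|\theta^T-\theta^\star|^2\big]\le{}&\Big(1-\frac{\gamma\mu}4\Big)^{HT}\Big\{2|\theta^0-\theta^\star|^2+2\gamma^2H^2\zeta_1^2+\frac{64\sigma_\star^2}{L\mu}\Big\}+\frac{20d\gamma\sigma_\star^2}{N\mu}\\
&+\frac{12\cdot15080\,d\,\gamma^{3/2}Q\sigma_\star^3}{\mu^{5/2}}+\frac{96\cdot600^2\,d\,\gamma^3HQ^2\sigma_\star^4}{N\mu^3}.
\end{aligned}
$$

*Proof.* The last two conditions imply (1). The minimum in Theorem 4.3 is at most the geometric mean of its arguments, which is $352\,\gamma^{3/2}Q\sigma_\star^3/\mu^{5/2}$. The claim follows by comparing term by term. ∎

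The condition on $\zeta_2$, the term $64\sigma_\star^2/(L\mu)$, the factors $d$ and the last term are thus all unnecessary. We also obtain the following complexity.

**Corollary 4.5.** *Assume A1–A3 and let $\epsilon>0$. Set $\psi_0=|\theta^0-\theta^\star|^2+\zeta_1^2/L^2$, $\ell=\log(e+6\psi_0/\epsilon^2)$, and, with the convention $1/0=\infty$,*

$$
\gamma=\min\Big\{\frac{N\mu\epsilon^2}{60\sigma_\star^2},\frac{\mu^2\epsilon}{305Q\sigma_\star^2},\frac1{20L},\frac\mu{16\beta}\Big\},\qquad
H=\Big\lfloor\frac1{20\gamma L}\Big\rfloor,\qquad T=\Big\lceil\frac{40L\ell}\mu\Big\rceil .
$$

*With zero initial control variates, $\mathbb E[|\theta^T-\theta^\star|^2]\le\epsilon^2$. Up to a numerical constant, the number of gradients per client is*

$$
HT\lesssim\Big(\frac{\sigma_\star^2}{N\mu^2\epsilon^2}+\frac{Q\sigma_\star^2}{\mu^3\epsilon}+\frac L\mu+\frac\beta{\mu^2}\Big)\ell .
$$

*Proof.* Condition (1) holds and $\gamma H\ge1/(40L)$, so $\gamma\mu HT\ge\ell$. Each of the three terms in Theorem 4.3 is then at most $\epsilon^2/3$. Finally, $HT\le3\ell/(\gamma\mu)$. ∎

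## 5 Conclusion

The linear speed-up of Scaffold follows from a moment bound without speed-up and an $\ell_1$ estimate on one matrix. Our argument addresses the mean squared error only, and does not recover the stationary bias and covariance expansions of Mangold et al. (2025). Like theirs, it requires $\gamma HL\lesssim1$. It therefore does not settle whether the speed-up is compatible with a number of rounds of order $\sqrt{L/\mu}$.

## A Moment Bound – Proof of Lemma 4.1

Fix a round and drop the index $t$. For $0\le h\le H$, define

$$
z^h=x^h+\frac hHu,\qquad V_h=\|z^h\|^2+\Big(1-\frac h{2H}\Big)\|u\|^2 .
$$

By (2), we have $z^{h+1}=z^h-\gamma g^h-\gamma\varepsilon^h$ and $V_H\ge\|y^{t+1}\|^2$. By orthogonality, $V_0=\|y^t\|^2$. Two applications of $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ give

$$
\tfrac13\|x^h\|^2\le V_h\le\tfrac32\|x^h\|^2+4\|u\|^2.\tag{5}
$$

**A step without noise.** Write $x=x^h$ and $g=g^h$. We have $g_c=\big(\int_0^1\nabla^2f_c(\theta^\star+sx_c)\,\mathrm ds\big)x_c$, so A1 gives

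$$
\|g\|^2\le L\langle x,g\rangle,\qquad\langle x,g\rangle\ge\mu\|x\|^2.\tag{6}
$$

Let $W=\|z^h-\gamma g\|^2+\big(1-\frac{h+1}{2H}\big)\|u\|^2$, which is the value of $V_{h+1}$ when $\varepsilon^h=0$. Then

$$
\begin{aligned}
W&=V_h-2\gamma\langle x,g\rangle-2\gamma\tfrac hH\langle u,g\rangle+\gamma^2\|g\|^2-\tfrac1{2H}\|u\|^2\\
&\le V_h-2\gamma\langle x,g\rangle+5\gamma^2H\|g\|^2-\tfrac1{4H}\|u\|^2\\
&\le V_h-\tfrac74\gamma\mu\|x\|^2-4\gamma\mu\|u\|^2\\
&\le(1-\gamma\mu)V_h-\tfrac14\gamma\mu\|x\|^2 .
\end{aligned}\tag{7}
$$

The second line uses $2\gamma|\langle u,g\rangle|\le\frac1{4H}\|u\|^2+4\gamma^2H\|g\|^2$. The third uses (6), $5\gamma HL\le\frac14$ and $\frac1{4H}\ge4\gamma\mu$. The fourth uses (5).

**Adding the noise.** Let $m^2=\gamma^2(\sigma_\star^2+\beta\|x\|^2)$, and let $\mathbb E_h$ denote expectation given $\mathcal F^{t,h}$. By Minkowski's inequality and A3,

$$
\mathbb E_h^{1/2}\big[\|\gamma\varepsilon^h\|^4\big]\le\frac{\gamma^2}N\sum_{c=1}^N\mathbb E_h^{1/2}\big[|\varepsilon_c^h|^4\big]\le m^2 .
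$$

Hence $\mathbb E_h[\|\gamma\varepsilon^h\|^k]\le m^k$ for $k=2,3,4$. Now

$$
V_{h+1}=W-2\langle z^h-\gamma g,\gamma\varepsilon^h\rangle+\|\gamma\varepsilon^h\|^2,
$$

where the middle term is conditionally centered and has absolute value at most $2\sqrt W\|\gamma\varepsilon^h\|$. Squaring, and then using $4\sqrt Wm^3\le2Wm^2+2m^4$, we get

$$
\mathbb E_h[V_{h+1}^2]\le W^2+6Wm^2+4\sqrt Wm^3+m^4\le(W+4m^2)^2 .
$$

By (7) and $\gamma\beta\le\mu/16$, we have $W+4m^2\le(1-\gamma\mu)V_h+\gamma\mu v$. Minkowski's inequality then gives

$$
\mathbb E^{1/2}[V_{h+1}^2]\le(1-\gamma\mu)\,\mathbb E^{1/2}[V_h^2]+\gamma\mu v .
$$

**Iterating.** The initial value of $V$ in a round is at most its final value in the previous round. By induction, at step $h$ of round $t$,

$$
\mathbb E^{1/2}[V_h^2]\le(1-\gamma\mu)^{tH+h}\|y^0\|^2+v .
$$

The first claim is the case $h=0$, and the second follows from (5). ∎

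## B Influence Bound – Proof of Lemma 4.2

Apply Lemma 4.1 to the losses $\frac12(\theta-\theta^\star)^\top A_c(\theta-\theta^\star)$ with exact gradients. For this problem $v=0$, and (4) reads $y^1=My^0$. Since $y^0$ is arbitrary, $\|M\|\le q$.

By A1 and (1), the blocks of $\Gamma^h$ are symmetric with eigenvalues in $[\frac{19}{20},1]$ for $0\le h\le H$. The blocks of $C$ therefore have eigenvalues in $[0,\frac1{20}]$, and those of $\Gamma^H-C$ have eigenvalues in $[0,1]$.

We prove the second claim by induction on $n$, for all $w$ at once. The case $n=0$ follows from $\|Pw\|\le\|w\|_1$. If the claim holds for $n$, then $M=C+(\Gamma^H-C)P$ gives

$$
\begin{aligned}
\|PM^{n+1}w\|&\le\|PM^nCw\|+\|M^n(\Gamma^H-C)Pw\|\\
&\le2q^n\|Cw\|_1+q^n\|Pw\|
\le\tfrac{11}{10}q^n\|w\|_1\le2q^{n+1}\|w\|_1 .\qquad∎
\end{aligned}
$$

## C Non-Asymptotic Rate – Proof of Theorem 4.3

Let $D=\|y^0\|^2$. Since the initial control variates vanish, $D\le|\theta^0-\theta^\star|^2+\gamma^2H^2\zeta_1^2$. Also, $1-q^2=\gamma\mu\sum_{h<H}(1-\gamma\mu)^h\ge\frac{19}{20}\gamma\mu H$ and $1-q\ge(1-q^2)/2$, so

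$$
\gamma H\sum_{n\ge0}q^{2n}\le\frac{20}{19\mu},\qquad\gamma H\sum_{n\ge0}q^n\le\frac{40}{19\mu}.\tag{8}
$$

**Decomposing the error.** Let $\tau$ be the largest $t\in\{1,\dots,T\}$ with $q^{2t}D\ge2v$, and let $\tau=0$ if there is none. This index is deterministic. We have

$$
\mathbb E\big[\|y^\tau\|^2\big]\le\tfrac32q^{2\tau}D,\qquad
\mathbb E^{1/2}\big[\|x^{t,h}\|^4\big]\le10v\quad\text{for }\tau\le t<T.\tag{9}
$$

The first bound is trivial if $\tau=0$, and follows from Lemma 4.1 otherwise. For the second, maximality of $\tau$ gives $q^{2t}D<2v/q^2\le\frac{40}{19}v$, and Lemma 4.1 applies again.

Define the deterministic operators $G^{t,h}=PM^{T-1-t}\Gamma^{H-1-h}$. By Lemma 4.2,

$$
\|G^{t,h}w\|\le2q^{T-1-t}\|w\|_1.\tag{10}
$$

Unrolling (4) from $\tau$ to $T$ gives $Py^T=S-R$, where

$$
S=PM^{T-\tau}y^\tau-\gamma\sum_{t=\tau}^{T-1}\sum_{h=0}^{H-1}G^{t,h}\varepsilon^{t,h},\qquad
R=\gamma\sum_{t=\tau}^{T-1}\sum_{h=0}^{H-1}G^{t,h}r^{t,h}.
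$$

**Bounding the linear term.** Write $\varepsilon^{t,h}=\sum_c\varepsilon_{[c]}^{t,h}$, where $\varepsilon_{[c]}^{t,h}$ keeps block $c$ and is zero elsewhere. Given $\mathcal F^{t,h}$, these $N$ vectors are independent and centered. The terms $G^{t,h}\varepsilon_{[c]}^{t,h}$ for distinct $(t,h,c)$ with $t\ge\tau$ are therefore orthogonal in $L^2$, both to one another and to $PM^{T-\tau}y^\tau$.

Since $\|\varepsilon_{[c]}^{t,h}\|_1=|\varepsilon_c^{t,h}|/N$, A3, (9) and (1) give

$$
\sum_{c=1}^N\mathbb E\big[\|\varepsilon_{[c]}^{t,h}\|_1^2\big]=\frac{\mathbb E[\|\varepsilon^{t,h}\|^2]}N\le\frac{\sigma_\star^2+10\beta v}N\le\frac{7\sigma_\star^2}{2N}.
$$

Using $\|M\|\le q$ and (8)–(10), we obtain

$$
\mathbb E\big[\|S\|^2\big]\le\tfrac32q^{2T}D+\frac{14\gamma^2H\sigma_\star^2}N\sum_{n\ge0}q^{2n}\le\tfrac32q^{2T}D+\frac{15\gamma\sigma_\star^2}{N\mu}.
$$

**Bounding the remainder.** By (3) and (10), $\|G^{t,h}r^{t,h}\|\le Qq^{T-1-t}\|x^{t,h}\|^2$. Minkowski's inequality, (9) and (8) give

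$$
\mathbb E^{1/2}\big[\|R\|^2\big]\le10Qv\,\gamma H\sum_{n\ge0}q^n\le\frac{22Qv}\mu .
$$

**Final bound.** Since $|\theta^T-\theta^\star|^2=\|S-R\|^2\le\frac43\|S\|^2+4\|R\|^2$,

$$
\mathbb E\big[|\theta^T-\theta^\star|^2\big]\le2q^{2T}D+\frac{20\gamma\sigma_\star^2}{N\mu}+\Big(\frac{44Qv}\mu\Big)^2 .
$$

Lemma 4.1 also bounds the left-hand side by $q^{2T}D+v$, so the last term can be replaced by its minimum with $v$. Substituting $v=4\gamma\sigma_\star^2/\mu$ completes the proof. ∎
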